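# Exact Trajectory Safety With Two Constraints Is Equivalent to PosSLP

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy in a constrained MDP is *trajectory safe* if its expected future costs are nonpositive after every history. For finite horizons and a constant number of constraints, Bernasconi, Castiglioni and Marchesi attain the optimal reward while violating the constraints by $\epsilon$, in time polynomial in the instance size and $1/\epsilon$. We ask whether the error can be moved from the constraints to the reward. This is known to be possible with one constraint. With two, we prove that an *exactly safe* fully polynomial approximation scheme exists if and only if PosSLP, the problem of testing whether an arithmetic circuit outputs a positive integer, is in P. The lower bound holds with deterministic transitions and two actions, even when the optimal reward is either zero or the full horizon. Unconditionally, we construct two-constraint instances with $O(1)$ states and horizon $O(n)$ in which every safe policy uses the probability $1/(2^{2^n}+1)$. These barriers concern exactness only: with two constraints, violation $\epsilon>0$ and reward loss $\eta$ are achievable in time polynomial in the instance size, $1/\eta$ and $\log(1/\epsilon)$.

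## 1 Introduction

A classical constrained Markov decision process (CMDP) bounds expected costs once, at the start of an episode [Altman, 1999]. Bernasconi et al. [2026] impose the bounds again after every partial trajectory. They prove that planning is NP-hard when the number $m$ of constraints is part of the input. For constant $m$, they give a polynomial-time algorithm that loses no reward but may violate each constraint by $\epsilon$.

A user who cares about safety would prefer the opposite guarantee: meet the constraints exactly and give up a little reward. The hardness result above does not rule this out, since it needs many constraints. Nor is it known how hard it is to check the assumption, made throughout that paper, that a safe policy exists.

A small example shows where the difficulty comes from. A vehicle manages fuel and battery charge. One route leaves it a surplus of $x$ units of charge. Another earns six units of fuel but leaves a charge deficit of $y$. Safety allows the second route with probability at most $x/(x+y)$, so the largest safe fuel surplus is $6x/(x+y)$. The constraint has performed a division. If this fuel can be traded back into charge at an earlier decision, the quotient becomes the input of another division. We show that this mechanism can evaluate any arithmetic circuit.

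### 1.1 Original Contributions

We determine the complexity of exact safety with two constraints.

First, we give two lower bounds. Both use two constraints, two actions, deterministic transitions, and costs that are multiples of $1/6$. Every safe policy may need probabilities with exponentially many bits, even with a constant number of states (Theorem 4.1). Moreover, it is PosSLP-hard to decide whether a safe policy exists, and PosSLP-hard to distinguish optimal reward $0$ from optimal reward $H$ when one does exist (Theorem 4.2). The second result applies however the policy is represented.

Second, we show that the hardness result is tight. For $m=2$, a polynomial number of exact arithmetic operations suffices to implement a safe policy with reward loss $\eta$ (Theorem 6.3). Hence an exactly safe approximation scheme exists if and only if PosSLP is in P (Theorem 6.4). A rounded version of the algorithm needs no oracle. It improves the dependence on the violation from $\mathrm{poly}(1/\epsilon)$ to $\mathrm{poly}(\log(1/\epsilon))$, at the price of the loss $\eta$.

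The lower bounds extend to every $m\ge2$ by adding zero costs. The algorithms are specific to $m\le 2$.

### 1.2 Related Works

The case $m=1$ is *planning with participation constraints*, for which Zhang et al. [2022] give an exact polynomial-time algorithm. Two constraints are therefore the fewest for which our hardness result can be expected. Gan and Mandal [2026] study a discounted model with one cost. They prove hardness for stationary policies and give a history-dependent scheme that violates the constraint slightly. We know of no published hardness result for unrestricted policies with a fixed number of constraints.

The closest technical work is Zhang et al. [2023], on extensive-form correlated equilibria (EFCE) of two-player turn-taking stochastic games. They approximate an optimal EFCE in time polynomial in the game size and $\log(1/\epsilon)$, by storing the points where planar Pareto frontiers cross the constraints. They also observe that these frontiers can be doubly exponentially fine, which obstructs exact evaluation by their method. Corollary 4.3 shows that the exact problem itself is PosSLP-hard.

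Our subroutine in Section 6.1 combines their crossing points with the parametric search of Megiddo [1979]. We do not count it as a contribution. The additional step is to handle a third coordinate, the reward, by slicing. Rounding the objective to preserve feasibility goes back to knapsack approximation [Ibarra and Kim, 1975], and McMahan [2024] uses it for deterministic CMDP policies.

PosSLP was introduced by Allender et al. [2009]. It is not known to be in P, and the sum-of-square-roots problem reduces to it. Hardness for PosSLP is known for semidefinite programming [Tarasov and Vyalyi, 2008], recursive Markov chains [Etessami and Yannakakis, 2009], and concurrent stochastic games [Asadi and Chatterjee, 2026]. Carrying each number together with its complement, as we do, is a standard device in such reductions. Our instances have no recursion and no adversary, and all their nonlinearity comes from the safety constraints.

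## 2 CMDPs and Exact Safety

### 2.1 The Model

We use the model of Bernasconi et al. [2026]. A CMDP $\mathcal M$ has finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$, and an initial distribution $\beta$. At step $h$ it has transitions $p_h(s'|s,a)$, rewards $r_h(s,a)\in[0,1]$, and cost vectors $c_h(s,a)\in[-1,1]^m$. All data are rational and listed explicitly, and $|\mathcal M|$ is their bit length.

A *trajectory* of length $h$ is any sequence $\tau=(s_1,a_1,\dots,s_h)$, including sequences of probability zero. We write $\tau\oplus(a,s')$ for its extension by one step. A policy $\pi$ assigns an action distribution $\pi(\cdot|\tau)$ to each trajectory. Its expected future reward and costs are zero at length $H+1$, and otherwise satisfy

$$
(V^\pi,C^\pi)(\tau)=\sum_a\pi(a|\tau)\Big[(r_h,c_h)(s_h,a)+\sum_{s'}p_h(s'|s_h,a)\,(V^\pi,C^\pi)(\tau\oplus(a,s'))\Big].
$$

The policy is *$\epsilon$-safe* if every coordinate of $C^\pi(\tau)$ is at most $\epsilon$ for every $\tau$. It is *safe* if it is $0$-safe. We set $V^\pi=\sum_s\beta(s)V^\pi((s))$, and OPT is the largest $V^\pi$ over safe policies. Accuracy parameters are given as reciprocals of integers, except that $\epsilon$ may be zero.

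### 2.2 Approximation Schemes and PosSLP

The next definition does not require an algorithm to write probabilities down exactly.

**Definition 2.1 (Safe Approximation Scheme).** A *safe approximation scheme* is a deterministic algorithm with the following property. For every CMDP $\mathcal M$ that has a safe policy and every $\eta\in(0,1]$, there is a safe policy $\pi$ with $V^\pi\ge\mathrm{OPT}-\eta$ such that, on input $(\mathcal M,\eta,\tau,a,j)$, the algorithm returns $\pi(a|\tau)$ within $2^{-j}$ in time $\mathrm{poly}(|\mathcal M|,1/\eta,j)$.

Such a scheme can sample actions from $\pi$ exactly in expected polynomial time, by comparing with a uniform number whose bits are drawn as needed.

A *straight-line program* starts from the constant $1$, and each instruction adds, subtracts or multiplies two earlier values. PosSLP asks whether the last value is positive.

With a PosSLP oracle, one can simulate in polynomial time any algorithm that performs polynomially many operations $+,-,\times,\div$ and comparisons on rational inputs [Allender et al., 2009]. Each number is stored as a quotient of two programs, and the oracle answers the comparisons.

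## 3 Why Can Two Constraints Do Arithmetic?

It is convenient to negate and rescale the costs. A *gain graph* is a directed acyclic graph with one sink. Every other node has one or two outgoing edges, and each edge carries a gain $g\in\{-6,\dots,6\}^2$. Define $Q(\mathrm{sink})=\{0\}$ and

$$
Q(v)=\mathbb R^2_+\cap\operatorname{conv}\bigcup_{\text{edges }(g,w)\text{ of }v}\big(g+Q(w)\big).
$$

List the nodes as $v_1,\dots,v_N$, with edges pointing forward. The *associated CMDP* has these nodes as states, starts at $v_1$, and has horizon $N$. At step $h<N$ in state $v_h$, its two actions follow the two edges at cost $-g/6$. If there is only one edge, both actions follow it. At every other step–state pair, both actions cost zero and leave the state unchanged. We call $u^\pi(\tau)=-6C^\pi(\tau)$ the *gain* of $\tau$.

**Lemma 3.1.** *In the associated CMDP the following hold.*

1. *If $\pi$ meets the constraints at all steps $h\ge2$, then $u^\pi(\tau)\in Q(v_j)$ whenever $\tau$ ends in $v_j$ and has length between $2$ and $j$.*
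2. *Suppose $Q(v)\neq\varnothing$ for all $v\ne v_1$. Let $w\neq v_1$ and $u\in Q(w)$. Some policy has gain $u$ at all trajectories of length two ending in $w$, and meets all constraints except possibly those at the trajectory $(v_1)$.*

We encode a number by a triangle $T(x)=\{u\in\mathbb R_+^2:u_1+u_2\le x\}$. A node $v$ *has value* $x$ if $(x,0)\in Q(v)\subseteq T(x)$. It *stores* $x$ if, in addition, $(0,x)\in Q(v)$.

**Lemma 3.2 (Gadgets).**

1. *Exchange. If $w$ has value $x\in[0,6]$, a node with edges $((0,0),w)$ and $((-6,6),w)$ stores $x$.*
2. *Shift. If $w$ stores $x\in[0,6]$ and $k$ is an integer with $x+k\in[0,6]$, a node with the single edge $((k,0),w)$ has value $x+k$.*
3. *Ratio. Let $w'$ store $x$ and $w''$ store $6-y$, where $x,y\ge0$ and $0<x+y\le6$. A node with edges $((0,0),w')$ and $((6,-6),w'')$ has value $6x/(x+y)$.*
4. *Rigidity. In item 3, suppose $x,y>0$ and $x+y<6$. Let $u=(1-\lambda)u'+\lambda((6,-6)+u'')$ with $\lambda\in[0,1]$, $u'\in Q(w')$ and $u''\in Q(w'')$. If $u\ge0$ and $u_1+u_2=6x/(x+y)$, then $\lambda=x/(x+y)$, $u'=(0,x)$ and $u''=(0,6-y)$.*

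The condition $x+y\le6$ is what makes the gadgets composable. A ratio node also offers points that keep some of the second resource. Under this condition, all of them lie inside the output triangle, so they cannot disturb the next operation.

A *register* for $x\in[0,6]$ is a pair of nodes storing $x$ and $6-x$.

**Lemma 3.3 (Arithmetic).** *Registers for $0$ and $1$ can be built with $O(1)$ nodes. Given registers for $x,y\in[0,1]$, adding $O(1)$ nodes gives registers for $xy$, $(x+y)/2$ and $x+2-y$. The added nodes and edges do not depend on $x$ and $y$, and all added nodes have nonempty sets $Q$.*

## 4 The Two Barriers to Being Exactly Safe

Call a CMDP *simple* if it has two constraints, two actions, a fixed initial state, deterministic transitions, and costs that are multiples of $1/6$.

**Safe Policies Need Exponentially Many Bits.** The first barrier needs no complexity assumption.

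**Theorem 4.1.** *For every $n$ there is a simple CMDP with $O(1)$ states and horizon $O(n)$ that has a safe policy and satisfies the following. Under every safe policy, with probability one, one of the first six actions is drawn with probabilities*

$$
\frac1{2^{2^n}+1}\quad\text{and}\quad\frac{2^{2^n}}{2^{2^n}+1}.
$$

Thus no polynomial-time algorithm that writes its probabilities as fractions in binary can be exactly safe, whatever reward it gives up.

**Other Representations Do Not Help.** The numbers above have short descriptions, so one might hope to manipulate them implicitly. The second barrier applies to all such attempts.

**Theorem 4.2.** *Deciding whether a simple CMDP has a safe policy is PosSLP-hard under polynomial-time many-one reductions. Moreover, a straight-line program can be turned in polynomial time into a simple CMDP that has a safe policy, with $\mathrm{OPT}=H$ if the program's output is positive and $\mathrm{OPT}=0$ otherwise.*

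Both theorems remain true if safety is required only on trajectories of positive probability, because the necessity arguments use no other trajectories.

The construction also applies to the games of Zhang et al. [2023]. There, two players take turns on an acyclic graph. A mediator draws a pure strategy profile and reveals each recommended action when its position is reached. The distribution is an EFCE if no player gains by disobeying a recommendation that occurs with positive probability, after which that player receives no further recommendations.

**Corollary 4.3.** *Deciding whether a two-player finite-horizon turn-taking game has an EFCE with total payoff at least a given rational is PosSLP-hard, even with deterministic transitions and two actions.*

## 5 A Planar Description of Near-Optimal Policies

From now on $m=2$ and transitions are arbitrary. The achievable reward–cost sets are three-dimensional. We replace each by polynomially many planar slices, without changing any cost.

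### 5.1 Unfolding the CMDP

We build an acyclic network. Each node $v$ has a set $P(v)$ of pairs $(\rho,u)\in\mathbb R\times\mathbb R^2$, where $\rho$ is a reward and $u$ is a negated cost. With children $v',v''$, the node types are as follows.

| Type | $P(v)$ |
|---|---|
| terminal | $\{(0,0)\}$ |
| shift by $(r,g)$ | $(r,g)+P(v')$ |
| chance, $\theta\in(0,1)$ | $\theta P(v')+(1-\theta)P(v'')$ |
| choice | $\operatorname{conv}(P(v')\cup P(v''))$ |
| guard on $i\in\{1,2\}$ | $\{(\rho,u)\in P(v'):u_i\ge0\}$ |

Each pair $(h,s)$ has an entry node $[h,s]$, which is terminal for $h=H+1$. For $h\le H$, the entry node is a guard on coordinate 1, followed by a guard on coordinate 2. Below them is a binary tree of choice nodes with one leaf per action. The leaf for $a$ is a shift by $(r_h(s,a),-c_h(s,a))$. It is followed by a binary tree of chance nodes that reaches $[h+1,s']$ with probability $p_h(s'|s,a)$.

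The network has $N=O(H|\mathcal S|^2|\mathcal A|)$ nodes. All its points satisfy $0\le\rho\le H$ and $\|u\|_\infty\le H$. Let $D(v)\le N$ be the length of the longest path from $v$.

### 5.2 Slicing by Reward

Set $\delta=\eta/N$. A *cell* is a pair $(v,k)$ with *level* $k\in\{0,\dots,\lfloor H/\delta\rfloor\}$. We define a set $K(v,k)\subseteq\mathbb R^2$ for each cell.

For a terminal, $K(v,0)=\{0\}$ and the other cells are empty. For a guard on $i$, set $K(v,k)=K(v',k)\cap\{u_i\ge0\}$.

Every other cell has a list of *moves*. A move consists of a gain $g$ and a distribution on at most two child cells.

- **Shift.** Take the node's gain and go to $(v',k')$, for any $k'$ with $r+k'\delta\ge k\delta$.
- **Chance.** With zero gain, go to $(v',k')$ and $(v'',k'')$ with probabilities $\theta$ and $1-\theta$, for any levels with $\theta k'+(1-\theta)k''\ge k$.
- **Choice.** With zero gain, go to either child at any level at least $k$. Alternatively, for $k$ strictly between $k'$ and $k''$, mix $(v',k')$ and $(v'',k'')$ with the probabilities that make the mean level $k$.

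A move contributes $g$ plus the probability-weighted sum of its child sets. The set $K(v,k)$ is the convex hull of all contributions. The total number $n$ of cells and moves is polynomial in $|\mathcal M|$ and $1/\eta$.

**Lemma 5.1.** *If $\pi$ is safe and $\tau$ has length $h$ and ends in $s$, then $(V^\pi(\tau),-C^\pi(\tau))\in P([h,s])$. Moreover, for every node $v$ and every $(\rho,u)\in P(v)$, there is a level $k$ with*

$$
u\in K(v,k)\qquad\text{and}\qquad\rho-D(v)\delta\le k\delta\le\rho .
$$

## 6 Implementing a Safe Near-Optimal Policy

Fix a permitted violation $\epsilon\in[0,1]$. The case $\epsilon=0$ gives the exact algorithm.

### 6.1 Dynamic Programming Procedure

The slices may be too complicated to list. For each cell we instead construct a function $X_{v,k}(t)$, which returns an extreme point in the direction $\omega(t)=(t,1-t)$, for $t\in(0,1)$. Cells are processed from the terminals upward.

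At a terminal, $X_{v,0}=0$ and the other cells are declared empty.

At a cell with moves, discard every move that uses a cell declared empty. If none remains, declare the cell empty. Otherwise, evaluate each move on the children's points $X(t)$ and return the result that is best in direction $\omega(t)$. Ties are broken in a fixed order.

Consider a guard on coordinate 1. Guards on coordinate 2 are symmetric, with $t$ replaced by $1-t$. If the child cell is empty, so is this one. Otherwise write $X=X_{v',k}$, and call $t$ *good* if $X(t)_1\ge0$. A search, given in Appendix D, returns one of three outcomes.

- **(a)** Every $t$ is good. Set $X_{v,k}=X$.
- **(b)** No $t$ is good. Declare the cell empty.
- **(c)** There are a bad $t^-$, a good $t^+$, and $t^*\in\{t^-,t^+\}$ such that $X(t^-)$ and $X(t^+)$ are both optimal in direction $\omega(t^*)$, and every bad $t$ is at most $t^*$.

In case (c), store the point

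$$
z=\lambda X(t^+)+(1-\lambda)X(t^-).
$$

If $\epsilon=0$, choose $\lambda$ so that $z_1=0$. If $\epsilon>0$, round that value of $\lambda$ down to a multiple of $2^{-b}$, where $b=\lceil\log_2(2H/\epsilon)\rceil$. Set $X_{v,k}(t)=X(t)$ for good $t$, and $X_{v,k}(t)=z$ otherwise.

**Lemma 6.1.** *The procedure takes $O(n^3)$ arithmetic operations and comparisons. If a cell is declared empty, then $K(v,k)=\varnothing$. Otherwise there is a compact convex set $\widehat K(v,k)\supseteq K(v,k)$ over which $X_{v,k}(t)$ maximizes $\omega(t)\cdot u$, for every $t\in(0,1)$. At a guard on $i$, every returned point has $i$-th coordinate at least $-\epsilon$.*

### 6.2 Implementation Procedure

If all cells of some node are declared empty, we report that no safe policy exists. Suppose this does not happen.

Let $\Lambda$ contain $1/2$ and all stored parameters $t^\pm$. A *label* at $v$ is a pair $(k,t)$, where $t\in\Lambda$ and $(v,k)$ was not declared empty. Its point is $(k\delta,X_{v,k}(t))$. A *promise* at $v$ is a distribution $\mu$ on labels, and $\bar\mu$ is the mean of their points. Write $(\rho,u)\preceq(\rho',u')$ if $\rho\le\rho'$ and $u=u'$.

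**Lemma 6.2.** *From a promise $\mu$ at a nonterminal node, polynomially many operations give promises $\mu',\mu''$ at its children such that:*

- *at a shift, $\bar\mu\preceq(r,g)+\bar\mu'$;*
- *at a chance node, $\bar\mu\preceq\theta\bar\mu'+(1-\theta)\bar\mu''$;*
- *at a choice node, $\bar\mu\preceq\alpha\bar\mu'+(1-\alpha)\bar\mu''$ for a computed $\alpha\in[0,1]$;*
- *at a guard on $i$, $\bar\mu=\bar\mu'$, and this point has $u_i\ge-\epsilon$.*

The policy tracks promises, following the template of Bernasconi et al. [2026]. In the initial state $s$, it starts from the label $(k,1/2)$, where $k$ is the highest level of $[1,s]$ not declared empty.

At each step it pushes the current promise down the network using Lemma 6.2. The weights in the choice tree give the action distribution. The chance trees give a promise for each action and each possible next state. After an impossible transition, the policy restarts from a fixed label of the new entry node.

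### 6.3 Theoretical Guarantees

**Theorem 6.3.** *Let $\mathcal M$ have two constraints, and let $\eta\in(0,1]$ and $\epsilon\in[0,1]$. The algorithm either correctly reports that no safe policy exists, or implements an $\epsilon$-safe policy $\pi$ with $V^\pi\ge V^{\pi'}-\eta$ for every safe $\pi'$. Preprocessing and the computation of any $\pi(\cdot|\tau)$ take:*

1. *$\mathrm{poly}(|\mathcal M|,1/\eta)$ arithmetic operations and comparisons, if $\epsilon=0$;*
2. *$\mathrm{poly}(|\mathcal M|,1/\eta,\log(1/\epsilon))$ bit operations, if $\epsilon>0$.*

Combining this with Theorem 4.2 gives the main result.

**Theorem 6.4.** *The following statements are equivalent.*

1. *PosSLP is in P.*
2. *The existence of a safe policy in CMDPs with two constraints is decidable in polynomial time.*
3. *CMDPs with two constraints admit a safe approximation scheme.*

## A Proofs Omitted From Section 3

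**Proof of Lemma 3.1.** Put $Q_h(v_j)=Q(v_j)$ if $j\ge h$, and $Q_h(v_j)=\{0\}$ otherwise. Let $s^a$ be the successor of $s$ under $a$ at step $h$. By construction,

$$
Q_h(s)=\mathbb R_+^2\cap\operatorname{conv}\bigcup_a\big(-6c_h(s,a)+Q_{h+1}(s^a)\big).
$$

Item 1 follows by backward induction from the recursion for $C^\pi$.

For item 2, assign a target gain to each trajectory, going forward. At length two, assign $u$ if the last state is $w$, and any point of $Q_2(s)$ if it is another state $s$. Since all the sets are convex and nonempty, a target in $Q_h(s)$ can be written as

$$
\sum_a\lambda_a(-6c_h(s,a)+u_a),\qquad u_a\in Q_{h+1}(s^a),
$$

for a distribution $\lambda$. Play $\lambda$ and assign $u_a$ to the extension by $(a,s^a)$. Assign any point of $Q_{h+1}(s')$ to an impossible extension ending in $s'$.

By backward induction, gains equal targets, so they are nonnegative at all steps $h\ge2$. Initial states other than $v_1$ wait one step at no cost, so their gains are nonnegative too. ∎

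**Proof of Lemma 3.2.** Let $v$ be the new node.

*Exchange.* Both edge gains have coordinate sum zero, so $Q(v)\subseteq T(x)$. The set contains $(x,0)$ and $(x,0)+\frac x6(-6,6)=(0,x)$.

*Shift.* Every point of $Q(v)$ has coordinate sum at most $x+k$, and $(x+k,0)\in Q(v)$.

*Ratio.* Let $\sigma=(x+y)/6\in(0,1]$ and $\ell(u)=\sigma u_1+u_2$. On a triangle $T(z)$ we have $\ell\le z$. Hence $\ell\le x$ on $Q(w')$. On $(6,-6)+Q(w'')$ we have

$$
\ell\le6\sigma-6+(6-y)=x.
$$

Every $u\in Q(v)$ is nonnegative, and therefore

$$
\sigma(u_1+u_2)\le\ell(u)\le x. \tag{1}
$$

This gives $Q(v)\subseteq T(6x/(x+y))$. The two edges offer the points $(0,x)$ and $(6,-y)$. Mixing them with weights $y/(x+y)$ and $x/(x+y)$ gives $(6x/(x+y),0)$.

*Rigidity.* Both inequalities in (1) are now equalities, and $\sigma<1$. The first equality forces $u_2=0$. The second forces $u'=(0,x)$ if $\lambda<1$, and $u''=(0,6-y)$ if $\lambda>0$, because $(0,z)$ is the unique maximizer of $\ell$ on $T(z)$. In every case $u_1=6\lambda$. Hence $\lambda=x/(x+y)$, which lies in $(0,1)$. ∎

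**Proof of Lemma 3.3.** The sink stores $0$. Shifts followed by exchanges give registers for integer constants. They also add an integer to a register, provided that the result lies in $[0,6]$. Swapping the two nodes of a register turns $x$ into $6-x$.

Two ratio nodes, with the roles of the inputs interchanged and each followed by an exchange, give a register for

$$
R(x,y)=\frac{6x}{x+y}\qquad(x,y\ge0,\ 0<x+y\le6).
$$

Here we use $R(y,x)=6-R(x,y)$.

*Division.* Suppose

$$
x>0,\qquad0\le y\le5x,\qquad x+y\le6. \tag{2}
$$

Then $z=R(x,y)$ lies in $[1,6]$. So $R(1,z-1)$ is available, and it equals $6/z=1+y/x$. Subtracting one gives $y/x$.

*Addition.* For $y\in[0,2]$ and $x\in[1,2]$, use

$$
y+x=\frac{1+y/x}{1/x}.
$$

In each of the three divisions, numerator and denominator sum to at most $4$, and the quotient is at most $4$. So (2) holds.

Now let $x,y\in[0,1]$. Addition gives $x+(2-y)$ and $x+(1+y)$. Subtracting one from the latter and dividing by two gives the average. Finally,

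$$
x(1+y)=\frac{x}{1/(1+y)}\in[0,2],\qquad xy=\big[x(1+y)+(2-x)\big]-2 .
$$

These divisions satisfy (2), and the addition is within its range. Every node we created has a value, so its set is nonempty. ∎

## B Proofs Omitted From Section 4

**Proof of Theorem 4.1.** Start from $1/2$, the average of $0$ and $1$, and square $n$ times. Lemma 3.3 gives a register for $x=2^{-2^n}$ with $O(n)$ nodes. Let $y=6x/(1+x)\in(0,3)$. Add the following six nodes, listed first and in this order:

- $v_1$ has the single edge $((-3,0),v_2)$.
- $v_2$ is a ratio node with $w'=v_3$ and $w''=v_4$.
- $v_3$ and $v_4$ are exchange nodes leading to $v_5$ and $v_6$, respectively.
- $v_5$ and $v_6$ are the ratio nodes for $R(x,1)$ and $R(1,x)$.

Then $v_3$ stores $y$ and $v_4$ stores $6-y$. So $v_2$ has value $R(y,y)=3$. Lemma 3.1 with $u=(3,0)$ gives a safe policy.

Fix any safe policy. Call a trajectory *tight* if the coordinate sum of its gain equals the value of its last node. By Lemma 3.1, this sum never exceeds that value.

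Safety at $v_1$ forces every positive-probability trajectory of length two to be tight. Rigidity applies at $v_2$, because $0<2y<6$, and shows that both successors are tight. At waiting steps and exchange nodes, the edge gains sum to zero and the value is unchanged. Tightness therefore passes to every successor of positive probability.

Thus, with probability one, the policy acts at a tight trajectory ending in $v_5$ at step five or in $v_6$ at step six. Rigidity applies again. The two actions have probabilities $x/(1+x)$ and $1/(1+x)$, in some order, as claimed.

It remains to bound the number of states. List the squaring blocks consecutively, and build the constants needed by each block inside that block. Every edge then stays in its block, enters the next listed block, or enters the sink. Only $O(1)$ states are reachable at each step.

Keep these states and the sink, and reuse state names across steps. Any unused name leads to the sink at zero cost. This changes none of the arguments above. ∎

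**Proof of Theorem 4.2.** Let the program output the integer $Z$, and append an instruction computing $Z-1$. Represent every intermediate integer as $(e-f)/d$, with $e,f\in[0,1]$ and $d\in(0,1]$. The constant $1$ is $(e,f,d)=(1,0,1)$. The sum and the product of two such numbers are represented by

$$
\Big(\frac{ed'+e'd}2,\frac{fd'+f'd}2,\frac{dd'}2\Big)
\quad\text{and}\quad
\Big(\frac{ee'+ff'}2,\frac{ef'+fe'}2,\frac{dd'}2\Big).
$$

Negation swaps $e$ and $f$. These formulas use only products, averages and the constants $0,1$.

Let $(e,f,d)$ represent $Z-1$. Lemma 3.3 builds, in polynomial time, a gain graph with a node $w$ storing $z=e+2-f$. Since $Z$ is an integer,

$$
Z>0\iff z\ge2 .
$$

Add a first node $v_1$ with the single edge $((-2,0),w)$. If $z\ge2$, Lemma 3.1 with $u=(z,0)$ gives a safe policy. If $z<2$, every point of $(-2,0)+Q(w)$ has negative first coordinate, so no policy is safe. This proves the first claim.

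For the second claim, add an absorbing state $\bot$ with zero costs and rewards. At step one in state $v_1$, let the second action lead to $\bot$, with zero cost and reward. All other rewards are $1$. Lemma 3.1 and its proof are unaffected, with $Q_h(\bot)=\{0\}$.

A policy that starts with the second action can be made safe. A policy that starts with the first action with probability $\lambda$ earns $\lambda H$. If it is safe, its initial gain is

$$
\lambda\big((-2,0)+u\big),\qquad u\in Q(w).
$$

For $z<2$ this forces $\lambda=0$. For $z\ge2$, the choice $\lambda=1$ and $u=(z,0)$ is safe. ∎

**Proof of Corollary 4.3.** Take the graph below the node $w$ in the preceding proof. Replace each node $v$ by three consecutive positions:

1. Player 1 continues, or ends the game with onward payoffs $(0,-12)$.
2. Player 2 continues, or ends the game with onward payoffs $(-12,0)$.
3. Player 2 selects an edge of $v$, and its gain is paid. At the sink, the game ends instead.

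We show that the largest total payoff of an EFCE starting at $w$ is $z$.

For the upper bound, fix an EFCE and a positive-probability history arriving at the first position of $v$. We show by induction that its expected onward payoff is coordinatewise at most some point of $Q(v)$.

Suppose the third position is reached with positive probability, and let $y$ be the onward payoff conditional on reaching it. By induction, $y\le y'$ for some $y'$ in the convex hull that defines $Q(v)$. At the sink, $y=y'=0$.

Player 2's obedience at the second position gives $y_2\ge0$. Player 1's obedience gives $(1-\gamma)y_1-12\gamma\ge0$, where $\gamma<1$ is the conditional probability that player 2 quits. Hence $y_1\ge0$, and so $y'\in Q(v)$. Both quitting payoffs are nonpositive, so they lie below every point of $Q(v)$. Convexity completes the induction, and the total payoff at $w$ is at most $z$.

For the lower bound, recommend edges by tracking the target $(z,0)$ as in Lemma 3.1, with fresh randomness at each history. Never recommend quitting on the path of play. Onward payoffs at the first two positions are nonnegative, so quitting is unprofitable.

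If player 2 takes the wrong edge, recommend that player 1 quit immediately. The deviation gives player 2 at most $6-12=-6$. Obedience gives at least $-6$, being an edge gain plus a nonnegative target. This is an EFCE with total payoff $z$.

The threshold $2$ therefore decides PosSLP. Padding all plays to the same length and rescaling affinely puts the stage rewards in $[0,1]$, if desired. ∎

## C Proofs Omitted From Section 5

**Proof of Lemma 5.1.** The first claim follows by backward induction from the recursion for $(V^\pi,C^\pi)$. Safety ensures that the point passes both guards.

We prove the second claim by induction on $D(v)$. It is immediate at terminals, and at a guard we keep the child's level. At other nodes, decompose $(\rho,u)$ into points of the children. Let $u',u''$ be their planar parts, and let $k',k''$ be the levels supplied by induction.

At a shift, take $k=k'+\lfloor r/\delta\rfloor$. At a chance node, take $k=\lfloor\theta k'+(1-\theta)k''\rfloor$. In both cases the corresponding move shows that $u\in K(v,k)$.

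At a choice node, if only one child is used, keep its level. Otherwise $u=\alpha u'+(1-\alpha)u''$ with $0<\alpha<1$. Assume by symmetry that $k'\ge k''$, and take

$$
k=\lfloor\alpha k'+(1-\alpha)k''\rfloor.
$$

If $k=k''$, then both $u'$ and $u''$ lie in $K(v,k)$, and so does $u$. Otherwise $k''<k<k'$. Put $\alpha_0=(k-k'')/(k'-k'')\le\alpha$. Both $u'$ and $\alpha_0u'+(1-\alpha_0)u''$ lie in $K(v,k)$, and $u$ is on the segment between them.

In every case we round down and lose at most one further $\delta$ in reward. Also $k\delta\le\rho\le H$, so $k$ is an allowed level. ∎

## D Proofs Omitted From Section 6

**Proof of Lemma 6.1.** We argue by induction over cells. At a terminal take $\widehat K=K$. At a cell with moves, define $\widehat K$ by the same formula as $K$, using the children's sets $\widehat K$ and the surviving moves. Linear optimization over a convex hull of weighted sums gives exactly the stated rule for $X$. All the sets $\widehat K$, including those defined below, lie in $[-H,H]^2$.

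Consider a guard on coordinate 1, with child function $X$ and child set $\widehat K'$.

*Monotonicity.* The point $X(t)$ maximizes $\frac t{1-t}u_1+u_2$ over $\widehat K'$. Adding the optimality inequalities for $t<t'$ gives $X(t)_1\le X(t')_1$. Hence any parameter larger than a good one is good.

*The search.* For a given $t$, one pass through the processed cells evaluates $X(t)$ in $O(n)$ operations. The points in this pass depend on $t$ only through the outcomes of earlier tests. Once those outcomes are fixed, the next test is the sign of a known affine function of $t$, possibly a constant.

Run this pass with $t$ symbolic. Maintain an interval $(t_L,t_R)$, initially $(0,1)$, on which all earlier tests have constant outcomes. If the next test has an isolated root inside the interval, evaluate $X$ at that root by an ordinary pass. Move $t_L$ to the root if it is bad, and move $t_R$ to it if it is good. The test now has a constant outcome on the interval, and the symbolic pass continues.

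After $O(n^2)$ operations, $X$ is constant on the final interval. Furthermore, $t_L$ is zero or bad, and $t_R$ is one or good. Let $t_0$ be the midpoint. By continuity, $X(t_0)$ is also optimal in the directions $\omega(t_L)$ and $\omega(t_R)$. There are four cases.

- If $t_0$ is good and $t_L=0$, monotonicity gives outcome (a). Set $\widehat K=\widehat K'\cap\{u_1\ge0\}$.
- If $t_0$ is bad and $t_R=1$, we have outcome (b). The point $X(t_0)$ maximizes $u_1$ over $\widehat K'$ and has negative first coordinate. So $K(v,k)$ is empty.
- If $t_0$ is good and $t_L>0$, outcome (c) holds with $t^-=t^*=t_L$ and $t^+=t_0$.
- If $t_0$ is bad and $t_R<1$, outcome (c) holds with $t^-=t_0$ and $t^+=t^*=t_R$.

*Correctness in case (c).* The first coordinates of $X(t^+)$ and $X(t^-)$ differ by at most $2H$. Hence the choice of $\lambda$ gives $-\epsilon\le z_1\le0$. Set

$$
\widehat K=\widehat K'\cap\{u_1\ge z_1\}.
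$$

This set contains $K(v,k)$ and $z$. If $t$ is good, then $X(t)$ lies in $\widehat K$ and is optimal over the larger set $\widehat K'$. If $t$ is bad, then $t\le t^*<1$, and

$$
\omega(t)=\frac{1-t}{1-t^*}\,\omega(t^*)-\frac{t^*-t}{1-t^*}\,(1,0).
$$

Over $\widehat K$, the point $z$ both maximizes $\omega(t^*)\cdot u$ and minimizes $u_1$. It therefore maximizes $\omega(t)\cdot u$.

There are at most $n$ guard cells, which gives $O(n^3)$ operations in total. ∎

**Proof of Lemma 6.2.** Distribute the mass of each label $(k,t)$ as follows.

At a node with moves, use the move selected by $X_{v,k}(t)$. Send mass to its child cells with the move's probabilities, keeping the parameter $t$.

At a guard, send the mass to the child label $(k,t)$ if the child's point was returned. If the stored point $z$ was returned, send it to $(k,t^+)$ and $(k,t^-)$ in proportions $\lambda$ and $1-\lambda$.

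For a single label, the planar point equals the move's gain plus the mean of the resulting child points, with zero gain at a guard. The level conditions on moves give the required inequality for rewards. These relations are linear, so they survive summation over $\mu$.

Normalize the mass at each child to obtain its promise. At a chance node the two masses are $\theta$ and $1-\theta$. At a choice node they define $\alpha$ and $1-\alpha$. A child that receives zero mass is given a fixed label. The bound $u_i\ge-\epsilon$ at guards follows from Lemma 6.1. ∎

**Proof of Theorem 6.3.** Suppose a safe policy exists. By Lemma 5.1, every entry node has a nonempty set $P$. The same then holds for every other node: the set of an inner guard contains that of its entry node, and the remaining operations preserve nonemptiness. By Lemmas 5.1 and 6.1, each node has a cell that is not declared empty. A report of infeasibility is therefore always correct.

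Now suppose the algorithm implements $\pi$, and let $\mu_\tau$ be its promise at $\tau$. Terminal promises have mean zero. Composing the relations of Lemma 6.2 and inducting backward gives

$$
\bar\mu_\tau\preceq\big(V^\pi(\tau),-C^\pi(\tau)\big)
$$

for every trajectory, including those of probability zero. The two guards at each entry node show that $\pi$ is $\epsilon$-safe.

Let $\pi'$ be safe and let $s$ be an initial state. By Lemmas 5.1 and 6.1, the starting level $k$ at $[1,s]$ satisfies

$$
V^\pi((s))\ge k\delta\ge V^{\pi'}((s))-N\delta=V^{\pi'}((s))-\eta .
$$

Averaging over $\beta$ proves the reward guarantee.

The lists of cells and moves are computed from the input in ordinary polynomial time. There are polynomially many labels, and computing $\pi(\cdot|\tau)$ takes at most $H$ rounds of Lemma 6.2. This proves item 1.

For item 2, we bound the bit lengths. Let $\Delta$ be the product of $2^b$ and the denominators of all gains and move probabilities. Its bit length is polynomial in $|\mathcal M|$, $1/\eta$ and $\log(1/\epsilon)$. Every weight $\lambda$ is now a multiple of $2^{-b}$. Induction therefore shows that, for every $t$,

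$$
X_{v,k}(t)\in\Delta^{-D(v)}\mathbb Z^2\cap[-H,H]^2 .
$$

Each parameter used in a search is a root of an affine function with coefficients formed from such points, or the midpoint of two interval endpoints. These parameters have polynomial bit length.

Finally, keep the promises unnormalized, restarting with mass one whenever a fixed label is used. Each mass is a sum of products of at most $N$ move probabilities and weights $\lambda,1-\lambda$. It thus lies in $\Delta^{-N}\mathbb Z\cap[0,1]$. Action probabilities are obtained from ratios of these masses. All numbers have polynomial length, which proves item 2. ∎

**Proof of Theorem 6.4.** Suppose PosSLP is in P. By the simulation in Section 2.2, the algorithm of Theorem 6.3 with $\epsilon=0$ runs in polynomial time, with numbers represented by programs. Taking $\eta=1$ decides whether a safe policy exists. For general $\eta$, binary search with $j$ further comparisons gives $\pi(a|\tau)$ within $2^{-j}$. Hence statement 1 implies statements 2 and 3.

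Statement 2 implies statement 1 by the first part of Theorem 4.2.

Suppose statement 3 holds. Run the scheme with $\eta=1/2$ on the second instance of Theorem 4.2, for which $H\ge2$. The probability of the first action at the initial state is zero if the program's output is nonpositive. Otherwise it is at least $1-1/(2H)\ge3/4$. A query with $j=2$ separates the two cases, so PosSLP is in P. ∎
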